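# The Causal Markov Condition for Value with Feedback and Omitted Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Vassend (2026) proved that the local, global, and decomposition versions of the value Causal Markov Condition (v-CMC) are equivalent, and that $v$-separation is sound and complete. The theorems assume that the graph is acyclic, that no shared effect is omitted, and that the utility function is conditionally consistent. We show that expected utilities can violate the last assumption, and that the equivalence can then fail. We give local and decomposition conditions that are equivalent to the global one for every directed graph, every set of omitted variables, and every utility function. The original equivalence theorem follows as a special case. We also strengthen completeness: a single utility function exhibits exactly the $v$-separations. On acyclic graphs it can be an expected utility, and such expected utilities span all utility functions obeying the global condition. Finally, we determine which utilities may be elicited freely.

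## 1 Introduction

The marginals of a probability distribution are tied together by summation, and much of the theory of causal graphs depends on this fact. The values of partial descriptions of an outcome need not be tied together in the same way. Vassend (2026) therefore assumes *conditional consistency*, which makes value independence a semi-graphoid. He then proves that three formulations of the v-CMC agree on directed acyclic graphs (DAGs). Cycles and omitted effects are left for future work.

Ordinary decisions can fall outside all three assumptions. A farmer values fertilizer for the yield it brings, and the yield pays for more fertilizer. Fertilizer and irrigation jointly cause runoff, which may be missing from her list of variables. When she evaluates a partial description of the season, she averages over what it leaves open, and we will see that averaging need not be conditionally consistent.

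This paper describes every utility function that obeys the global v-CMC in such settings. The main idea is to split the effects of the evaluated variables into connected *blocks*, each of which contributes the same term wherever it occurs. Using blocks, we (i) prove the equivalence theorem without the three assumptions; (ii) prove strong completeness of $v$-separation and, on DAGs, completeness for all linear identities among expected utilities; and (iii) identify a sufficient and irredundant set of utility assessments.

### 1.1 Related work

The closest work is Vassend (2026), who introduces the v-CMC, $v$-separation, and the duality with probability on the reversed graph. Subtractive conditional value is due to Brafman and Engel (2010) and Bradley (2017). Bacchus and Grove (1995) and La Mura and Shoham (1999) study undirected models of utility and expected utility.

On the probability side, Richardson (2003) proves a local–global equivalence for acyclic graphs with latent variables. Andrews et al. (2022) and Hu and Evans (2022) give further characterizations. Spirtes (1995), Koster (1996), and Forré and Mooij (2017) treat cycles. These results use semi-graphoid axioms or densities, neither of which is available here. Our blocks are duals of the c-components of Tian and Pearl (2002). What we add is that freely chosen block terms, together with a second kind of term for cycles, yield exactly the utility functions obeying the global condition.

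Treating independence as a linear equation on set functions follows Studený (2005). For undirected graphs, the solutions are studied by Yeung et al. (2002), Padrol et al. (2021), and Lang et al. (2024). Mohammadi et al. (2018) construct submodular solutions for DAGs. Our proofs also borrow the Möbius inversion of Grimmett (1973), the pairwise touching families of Seymour and Thomas (1993), and the genericity argument of Meek (1995).

## 2 Setup, notation, and assumptions

Let $G=(V,E)$ be a finite directed graph without self-loops. Directed cycles are allowed. Utilities are assigned to subsets of a set $O\subseteq V$, and the other variables are *omitted*. Each $i\in O$ has a state set $\mathcal X_i$ with at least two elements. We write $XY$ for $X\cup Y$ and $i$ for $\{i\}$.

For $S\subseteq V$, let $\overline S$ consist of $S$ and all its descendants, and let $\mathrm{Ch}(S)$ be the set of children of members of $S$. Put
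$$F(S)=S\cup\mathrm{Ch}(S),\qquad \mathrm{cl}(S)=\overline S\cap O .$$
A set $A\subseteq O$ is *closed* if $\mathrm{cl}(A)=A$.

**Definition 1 (Utility and value independence).** A *utility function* is a family of functions $u_S:\mathcal X_S\to\mathbb R$, for $S\subseteq O$, with $u_\emptyset=0$. Put $u(X\mid Z)=u_{XZ}-u_Z$. For disjoint $X,Y,Z\subseteq O$, write $X\perp_u Y\mid Z$ if
$$\Delta(X,Y\mid Z):=u_{XYZ}-u_{XZ}-u_{YZ}+u_Z$$
vanishes at every realization.

The function $u$ is *conditionally consistent* if $X\perp_uY\mid Z$ implies $X\perp_uY'\mid Z$ for all $Y'\subseteq Y$. We do not assume this. For finite state sets, $u$ is a *desirability* (Jeffrey, 1983) if $u_S(x_S)=\mathbb E_P[U\mid x_S]$ for a strictly positive distribution $P$ on $\mathcal X_O$ and a function $U$ of mean zero.

We write $X\perp_vY\mid Z$ for $v$-separation, which is $d$-separation in the reversed graph. We use the moralization criterion, which holds with or without cycles (Lauritzen et al., 1990; Spirtes, 1995; Forré and Mooij, 2017). Let $\Gamma(S)$ be the undirected graph on $\overline S$ that joins two vertices when both lie in $F(k)$ for some $k\in\overline S$. Then $X\perp_vY\mid Z$ if and only if $Z$ separates $X$ from $Y$ in $\Gamma(XYZ)$.

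**Definition 2 (Global v-CMC).** A utility function obeys the *global v-CMC*, or is *Markov*, if $X\perp_vY\mid Z$ implies $X\perp_uY\mid Z$ for all disjoint $X,Y,Z\subseteq O$. It is *faithful* if the two relations coincide.

Faithful utility functions are conditionally consistent, since separation survives shrinking $Y$.

## 3 Statement and explanation of the local condition

For a DAG with $O=V$, Vassend's local condition is $u(i\mid \mathrm{Ch}(i)\cup N)=u(i\mid\mathrm{Ch}(i))$ for every set $N$ of other non-ancestors of $i$. His decomposition is $u_A=\sum_{i\in A}u(i\mid\mathrm{Ch}(i))$ for every closed $A$. Without consistency, both are too weak.

**Example 1.** Take the chain $1\to2\to3\to4$ with states $\pm1$. Let
$$P(x)=\tfrac1{16}\bigl(1+\tfrac12x_1x_2x_3x_4\bigr),\qquad U=x_2 .$$
The desirability is $u_S=x_2$ if $2\in S$, $u_{134}=\frac12x_1x_3x_4$, and $u_S=0$ otherwise. Both of Vassend's conditions hold, with $u(2\mid3)=x_2$ and the other local terms zero. Yet $1\perp_v4\mid3$, while $\Delta(1,4\mid3)=\frac12x_1x_3x_4\ne0$.

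In this example $4\perp_u\{1,2\}\mid3$ does hold. Desirabilities therefore need not be conditionally consistent, contrary to a remark in Vassend (2026, Section 2). The two conditions overlook the set $\{1,3,4\}$, in which a child of $1$ is unspecified. We need to say what screens off a variable in such a set.

**Definition 3 (Blocks).** Let $G_S$ be the subgraph induced on $\overline S$, with all arrows into $S$ deleted. Each connected component $D$ of $G_S$, ignoring directions, gives a *block* $b=(D,H)$ of $S$, where $H=D\cap S$. Its *scope* is
$$\sigma(b)=H\cup(\mathrm{Ch}(D)\setminus D)=F(D)\cap S .$$
We write $\mathcal B(S)$ for the set of blocks of $S$.

The same pair $(D,H)$ can be a block of many sets, always with the same scope. Let $M_S$ be the undirected graph on $S$ that joins two vertices when they lie in the scope of a common block of $S$. The *blanket* $\mathrm{Bl}_S(i)$ is the set of neighbors of $i$ in $M_S$.

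**Definition 4 (Local v-CMC).** For all $S\subseteq O$ and $i\in S$,
$$u(i\mid S\setminus i)=u(i\mid \mathrm{Bl}_S(i)).\tag{1}$$

In a DAG, suppose that $S$ consists of $i$, its children, and other non-ancestors. Then $\mathrm{Bl}_S(i)=\mathrm{Ch}(i)$, and (1) is Vassend's condition. In Example 1, $\mathrm{Bl}_{134}(1)=\{3\}$, so (1) supplies the missing equation.

## 4 Equivalent formulations and strong completeness

Cycles require one further notion. Partition a nonempty closed set $A$ by mutual reachability in $G$. A *source class* is a part that no other vertex of $A$ can reach. A set $S\subseteq A$ has $\mathrm{cl}(S)=A$ exactly when it meets every source class.

For $T\subseteq A$, let $\mathcal K(A,T)$ be the list consisting of the source classes of $A$ and the singletons of $T$. Two subsets of $A$ *touch* if they intersect or are joined by an edge of $M_A$. We call $(A,T)$ a *feedback pair* if the members of $\mathcal K(A,T)$ touch pairwise and every vertex of every source class lies on a directed cycle. A DAG has no feedback pairs.

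**Definition 5 (Decomposition v-CMC).** There are functions $\phi_b$ and $\psi_{A,T}$, not depending on $S$, such that for every $S\subseteq O$,
$$u_S(x_S)=\sum_{b\in\mathcal B(S)}\phi_b(x_{\sigma(b)})+\sum_{\substack{(A,T)\text{ feedback pair}\\ A\subseteq\overline S,\ T\subseteq S}}\psi_{A,T}(x_T).\tag{2}$$

**Theorem 1 (General Equivalence Theorem).** *For every directed graph $G$, every $O\subseteq V$, and every utility function $u$:*

1. *Local v-CMC $\iff$ Global v-CMC.*
2. *Global v-CMC $\iff$ Decomposition v-CMC.*
3. *If $G$ is acyclic and $u$ is conditionally consistent, it suffices to impose (1) when $S$ is closed and $i$ is its first vertex in a fixed topological order.*

*Proof sketch (complete proof in Appendix B).* Under a $v$-separation, the terms of (2) cancel in $\Delta$. The main work is to show that no other terms are needed. We order the subsets of $O$ and prove that, on a minimal set where an interaction is nonzero, it can be removed by a single block or feedback term.

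Part 3 is the dual of Richardson's ordered local theorem. We include it to recover Vassend's equivalence theorem. When $O=V$, the equations in part 3 read $u(i\mid A\setminus i)=u(i\mid\mathrm{Ch}(i))$. Each is an instance of his local condition, and each is the difference of two instances of his decomposition. Conversely, (1) contains his local condition, and summing these equations gives his decomposition.

Vassend proves completeness with the logarithm of a probability distribution as the witness. This leaves open whether expected utilities obey further laws. The next theorem answers that question.

**Theorem 2 (Soundness and Strong Completeness).**

1. *For every $G$ and $O$, each utility function of the form (2) respects all $v$-separations, and some such function is faithful. For finite state sets, almost every Markov utility function is faithful.*
2. *If the state sets are finite and $G$ is acyclic, faithful desirabilities exist, and they span the space of Markov utility functions.*
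3. *If the state sets are finite and $G$ is arbitrary, then whenever $X\perp_vY\mid Z$ fails for disjoint $X,Y,Z\subseteq O$, some Markov and conditionally consistent desirability violates $X\perp_uY\mid Z$.*

*Proof sketch (complete proof in Appendix C).* Derivatives of log-probabilities on the reversed DAG are desirabilities. Their block terms are logarithmic derivatives of distinct irreducible polynomials, and hence are linearly independent.

Part 2 extends completeness beyond independence statements. On a DAG, any linear identity among the numbers $u_S(x_S)$ that holds for all faithful desirabilities holds for all Markov utility functions. It is therefore a linear combination of $v$-separation equations.

## 5 Implications and applications

### 5.1 Elicitation without redundancy

Fix a reference state $r_i$ for each $i\in O$. For $T\subseteq S\subseteq O$, call $(S,T)$ *basic* if it is a feedback pair, or if some block $b=(D,H)$ of $S$ satisfies
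$$\overline D=\overline S,\qquad \mathrm{cl}(S)\setminus S\subseteq D,\qquad T\subseteq\sigma(b).\tag{3}$$
An assessment $u_S(x_S)$ is *basic* if $(S,\{i\in S:x_i\ne r_i\})$ is basic.

**Theorem 3 (Free assessments).** *For every $G$ and $O$, each assignment of real numbers to the basic assessments extends to exactly one Markov utility function. For finite state sets, the Markov utility functions thus form a space of dimension*
$$\sum_{(S,T)\text{ basic}}\ \prod_{t\in T}(|\mathcal X_t|-1).$$

Consider a directed four-cycle of binary variables, none omitted. The sets $S$ of sizes $4,3,2,1$ contribute $9,16,16,8$ basic assessments. So $49$ of the $80$ utilities can be chosen freely, and they determine the rest.

### 5.2 Acyclic graphs with omitted effects

Call a nonempty $S\subseteq O$ *separable* if $S=XYZ$ for some $v$-separation $X\perp_vY\mid Z$ with $X,Y\neq\emptyset$. Otherwise call it *inseparable*.

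**Theorem 4 (Acyclic graphs).** *Let $G$ be acyclic.*

1. *The terms $\phi_b$ in (2) are unique. Arbitrary tables $u_S$ on the inseparable sets extend to exactly one Markov utility function.*
2. *For each separable set, choose any one $v$-separation witnessing that it is separable. The resulting list of value independencies is equivalent to the global v-CMC, and no shorter list is.*
3. *For any state sets of the omitted variables, every Markov utility function on the subsets of $O$ extends to one on the subsets of $V$.*

Theorems 3 and 4 are proved in Appendix D. Part 3 marks a limit of the probability–value duality. Latent variables impose constraints on probabilities beyond conditional independence (Verma and Pearl, 1990). Under the global v-CMC on a DAG, omitted variables impose no such constraints on value.

## 6 Conclusion

The equivalence theorem for the v-CMC extends to feedback, omitted effects, and inconsistent utility functions once the local and decomposition conditions are stated in terms of blocks. Two questions remain open. We have not shown that desirabilities span the Markov utility functions on cyclic graphs. We also lack a complete criterion for agents whose beliefs obey the probabilistic Markov condition on $G$ itself. Appendix A shows that it must differ from $v$-separation.

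# Supplementary Material

## A Notes on the scope of the results

First, the feedback terms in (2) cannot be dropped. A directed three-cycle has no nontrivial $v$-separation, so $u_{123}=x_1x_2x_3$ is permitted with states $\pm1$. The blocks of $\{1,2,3\}$ have scopes of size two and cannot produce this function.

Second, Theorem 4(3) needs acyclicity. Take the cycle $1\to2\to3\to4\to1$ and omit $4$. There is no nontrivial $v$-separation within $O$, so $u_{123}=x_1x_2x_3$ is again permitted. A Markov extension would respect $1\perp_v3\mid24$ and $2\perp_v4\mid13$, which give
$$u_{123}=u_{124}+u_{234}-u_{24}-u_{134}+u_{13}.$$
Fixing $x_4$ would express $x_1x_2x_3$ as a sum of functions of two variables, which is impossible.

Third, the beliefs constructed for Theorem 2 factorize along reversed arrows. We cannot require them to factorize along $G$. Consider $a\leftarrow f\to c\leftarrow g\to b$ with nothing omitted. Since $af\perp_vbg\mid c$, a Markov desirability has $U=h(a,f,c)+h'(b,g,c)$. If $P$ factorizes along $G$, then $a,b,c$ are independent given $f,g$. Adding $b$ to either conditioning set $fg$ or $afg$ then leaves the expectation of $h$ unchanged, and symmetrically for $a$ and $h'$. Hence $a\perp_ub\mid fg$, although $a\perp_vb\mid fg$ fails.

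## B Proof of the equivalences

A *set function* is a utility function that ignores states, that is, a real function $f$ on the subsets of $O$ with $f(\emptyset)=0$.

### B.1 Blocks and separation

**Lemma 1.** *Distinct $i,j\in S$ are adjacent in $M_S$ if and only if some path in $\Gamma(S)$ joins them and has no interior vertex in $S$. Consequently, for disjoint $X,Y,Z\subseteq S$, if $Z$ separates $X$ from $Y$ in $M_S$, then $X\perp_vY\mid Z$. The converse holds when $\overline{XYZ}=\overline S$.*

*Proof.* Let $w_0,\dots,w_m$ be such a path. Choose $k_l\in\overline S$ with $w_{l-1},w_l\in F(k_l)$. An interior vertex $w_l$ lies outside $S$, so it is in the same component of $G_S$ as $k_l$ and $k_{l+1}$. All the $k_l$ therefore lie in one component $D$, and $i,j\in F(D)\cap S$.

Conversely, let $i\in F(k)$ and $j\in F(k')$, where $k$ and $k'$ are joined by a path in $G_S$. For each arrow $a\to c$ on that path, $c$ lies in $F(a)\cap F(c)$ and outside $S$. Listing these vertices $c$ in order between $i$ and $j$ gives a sequence whose consecutive terms are equal or adjacent in $\Gamma(S)$. It contains the required path.

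Cutting paths at their visits to $S$ now shows that separation of subsets of $S$ is the same in $M_S$ and $\Gamma(S)$. Finally, $\Gamma(XYZ)$ is a subgraph of $\Gamma(S)$, with equality when $\overline{XYZ}=\overline S$. ∎

In particular, $X\perp_vY\mid Z$ holds exactly when no block of $XYZ$ has a scope meeting both $X$ and $Y$.

**Lemma 2.** *Let $b=(D,H)\in\mathcal B(S)$. Every vertex of $D$ is reachable from $H$ by a directed path in $G_S$. If $\sigma(b)\subseteq S'\subseteq S$, then $b\in\mathcal B(S')$.*

*Proof.* For the first claim, take a directed path from $S$ to the vertex and start it at its last visit to $S$. Since $H\subseteq S'$, it follows that $D\subseteq\overline{S'}$. The arrows of $G_S$ inside $D$ remain in $G_{S'}$, so $D$ is connected there.

Let $a\to c$ be an arrow of $G_{S'}$ with an end in $D$. Then $c\in F(D)\setminus S'$. Since $F(D)\cap S\subseteq S'$, we have $c\notin S$. The arrow thus belongs to $G_S$ and has both ends in $D$. So $D$ is a component of $G_{S'}$, and $D\cap S'=H$. ∎

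**Lemma 3.** *If $X\perp_vY\mid Z$, there are disjoint collections of blocks with*
$$\begin{aligned}
\mathcal B(XYZ)&=\mathcal B_0\sqcup\mathcal B_X\sqcup\mathcal B_Y,&\qquad \mathcal B(XZ)&=\mathcal B_0\sqcup\mathcal B_X\sqcup\mathcal C_Y,\\
\mathcal B(YZ)&=\mathcal B_0\sqcup\mathcal C_X\sqcup\mathcal B_Y,& \mathcal B(Z)&=\mathcal B_0\sqcup\mathcal C_X\sqcup\mathcal C_Y,
\end{aligned}$$
*where only the blocks in $\mathcal B_X$ have scopes meeting $X$. Hence each set function $\mathbf 1_b(S):=\mathbf 1[b\in\mathcal B(S)]$ is Markov.*

*Proof.* Let $\mathcal B_X$ and $\mathcal B_Y$ consist of the blocks of $XYZ$ whose scopes meet $X$ and $Y$, respectively. They are disjoint by Lemma 1. Let $\mathcal B_0$ contain the remaining blocks. Write $W_X$ and $W_Y$ for the vertex sets covered by $\mathcal B_X$ and $\mathcal B_Y$.

By Lemma 2, $\mathcal B_0\cup\mathcal B_Y\subseteq\mathcal B(YZ)$. The other blocks of $YZ$ form a collection $\mathcal C_X$ that partitions $\overline{YZ}\cap W_X$. Their scopes lie in $Z$, because $F(W_X)\cap Y=\emptyset$. Define $\mathcal C_Y$ symmetrically. By Lemma 2, all members of $\mathcal B_0$, $\mathcal C_X$, and $\mathcal C_Y$ are blocks of $Z$. They cover $\overline Z$, so there are no others. ∎

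### B.2 Local $\leftrightarrow$ Global

The blanket of $i$ separates it from the remaining vertices of $M_S$. By Lemma 1, the global condition therefore implies (1).

Conversely, assume (1). If $i\perp_vY\mid Z$, Lemma 3 gives $\mathrm{Bl}_{iYZ}(i)=\mathrm{Bl}_{iZ}(i)$, so $\Delta(i,Y\mid Z)=0$. Now let $X\perp_vY\mid Z$ with $X=\{i_1,\dots,i_m\}$. No edge of $M_{XYZ}$ joins $X$ to $Y$, so $i_l\perp_vY\mid Zi_1\cdots i_{l-1}$ for each $l$. Hence
$$\Delta(X,Y\mid Z)=\sum_l\Delta(i_l,Y\mid Zi_1\cdots i_{l-1})=0.\qquad∎$$

### B.3 Decomposition $\to$ Global

Block terms are Markov by Lemma 3. It remains to show that, for a feedback pair $(A,T)$, the set function
$$g_{A,T}(S)=\mathbf 1[A\subseteq\overline S,\ T\subseteq S]$$
is Markov. Write $g=g_{A,T}$, let $X\perp_vY\mid Z$, and put $S=XYZ$. Since $g$ is monotone, we may assume $g(S)=1$.

For a source class $K$ in $\mathcal K(A,T)$, let $K^+$ be the set of vertices of $\overline S$ from which $K$ is reachable. For a singleton $K$ coming from $T$, let $K^+=K$. Each $K^+$ contains $K$ and is connected in $\Gamma(S)$. A set $S'\subseteq S$ has $g(S')=1$ exactly when it meets every $K^+$.

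By Lemma 1, any two members of $\mathcal K(A,T)$ intersect or are joined by a path in $\Gamma(A)\subseteq\Gamma(S)$ whose interior lies in $\overline A\setminus A$. This interior avoids $O$, because $A$ is closed. Therefore all the sets $K^+$ that avoid $Z$ lie in one component of $\Gamma(S)-Z$. Their union misses $X$ or $Y$; say it misses $Y$. Then $g(YZ)=g(Z)$ and $g(XYZ)=g(XZ)$, as required. ∎

### B.4 Global $\to$ Decomposition

Define a partial order on the subsets of $O$ by
$$S'\preceq S\iff \mathrm{cl}(S')\subsetneq\mathrm{cl}(S),\quad\text{or}\quad\mathrm{cl}(S')=\mathrm{cl}(S)\text{ and }S'\supseteq S .$$
For $T\subseteq O$, let $\mathcal L_T$ be the space of Markov set functions that vanish on all sets not containing $T$. Recall the basic pairs of Section 5.1.

**Lemma 4.** *If $f\in\mathcal L_T$ and $S$ is $\preceq$-minimal with $f(S)\neq0$, then $(S,T)$ is basic.*

*Proof.* Put $A=\mathrm{cl}(S)$, $C=A\setminus S$, and $\mathcal K=\mathcal K(A,T)$. Minimality and the definition of $\mathcal L_T$ give two facts.

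- (a) $f$ vanishes on each subset of $A$ that is disjoint from some member of $\mathcal K$. In particular, $S$ meets every member.
- (b) $f(S')=0$ whenever $S\subsetneq S'\subseteq A$.

By Lemma 1, two subsets of $A$ that do not touch are $v$-separated by the rest of $A$. Each member of $\mathcal K$ is connected in $M_A$, because a directed path between two vertices of a source class meets $A$ only in that class.

If the scope of a block $(D,H)$ of $S$ meets every member of $\mathcal K$, then that scope contains $T$, and $\overline D=\overline A=\overline S$. To establish (3), it thus suffices to find such a block with $C\subseteq D$.

*Case 1: $C=\emptyset$.* If $K,K'\in\mathcal K$ did not touch, (a) would give
$$f(A)=f(A\setminus K)+f(A\setminus K')-f(A\setminus KK')=0 .$$
So the members touch pairwise. If $(A,T)$ is a feedback pair, we are done.

Otherwise some source class contains a vertex $k$ on no directed cycle. That class is $\{k\}$. Moreover, $k$ has no parent in $\overline A$, since the only vertex of $A$ that could reach such a parent is $k$ itself. Thus $k$ lies in the scope of just one block, and that scope is $k\cup\mathrm{Bl}_A(k)$. It meets every member of $\mathcal K$, since they all touch $\{k\}$.

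*Case 2: $C\ne\emptyset$.* If $C$ split into nonempty parts $C_1,C_2$ that do not touch, (b) would give
$$f(S)=f(SC_1)+f(SC_2)-f(A)=0 .$$
So $C$ is connected in $M_A$. If $C$ did not touch some $K\in\mathcal K$, (a) and (b) would give
$$f(S)=f(A)-f(A\setminus K)+f(S\setminus K)=0 .$$
So $C$ touches every $K$. Since $K$ is connected and meets $S$, it contains a vertex of $S$ adjacent to $C$ in $M_A$.

The graph $G_S$ is $G_A$ with the arrows into $C$ restored. A block of $A$ with $c\in C$ in its scope contains $c$ or a parent of $c$. It therefore lies in the component of $c$ in $G_S$. Since $C$ is connected in $M_A$, all these blocks lie in one component $D$ of $G_S$. This component contains $C$, and its scope contains every vertex of $S$ adjacent to $C$. So its scope meets every member of $\mathcal K$. ∎

For each basic pair $(S,T)$, let $e_{S,T}=g_{S,T}$ if it is a feedback pair. Otherwise let $e_{S,T}=\mathbf 1_b$ for one block $b$ satisfying (3).

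**Lemma 5.** *Fix $T$. The functions $e_{S,T}$ form a basis of $\mathcal L_T$. The values of $f\in\mathcal L_T$ on the sets $S$ with $(S,T)$ basic can be prescribed arbitrarily, and they determine $f$.*

*Proof.* By Lemma 3 and Section B.3, $e_{S,T}\in\mathcal L_T$. Clearly $e_{S,T}(S)=1$.

Suppose $e_{S,T}(S')\ne0$. For either kind of function, $\mathrm{cl}(S')\supseteq\mathrm{cl}(S)$ and $S'$ is disjoint from $\mathrm{cl}(S)\setminus S$. Hence $S\preceq S'$. The matrix $(e_{S,T}(S'))$, indexed by the sets that form basic pairs with $T$, is therefore unitriangular. Exactly one combination of the $e_{S,T}$ takes any prescribed values on these sets. By Lemma 4, an element of $\mathcal L_T$ that vanishes on all of them is zero. ∎

Now let $u$ be Markov, and regard each $u_S$ as a function on $\mathcal X_O$. Define
$$u_S^T(x_T)=\sum_{R\subseteq T}(-1)^{|T\setminus R|}\,u_S(x_R,r_{O\setminus R}).$$
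Möbius inversion gives
$$u_S(x)=\sum_{T\subseteq O}u^T_S(x_T).\tag{4}$$
The terms defining $u^T_S(x_T)$ cancel in pairs if $T\not\subseteq S$, or if $x_t=r_t$ for some $t\in T$. For fixed $T$ and $x_T$, the map $S\mapsto u^T_S(x_T)$ is also a linear combination of Markov set functions. It therefore belongs to $\mathcal L_T$. By Lemma 5,
$$u_S(x)=\sum_{(S_0,T)\text{ basic}}c_{S_0,T}(x_T)\,e_{S_0,T}(S),$$
with coefficients that do not depend on $S$. Whenever $e_{S_0,T}$ was chosen as $\mathbf 1_b$, we have $T\subseteq\sigma(b)$. Collecting the terms of each block gives (2). ∎

### B.5 The consistent acyclic case

We adapt the induction of Lauritzen et al. (1990) and Richardson (2003). Let $X\perp_vY\mid Z$, and induct on the size of $A=\mathrm{cl}(XYZ)$. The case $A=\emptyset$ is trivial.

By Lemma 1, we can enlarge $X$ and $Y$ so that $XYZ=A$ and no edge of $M_A$ joins them. By consistency and the symmetry of $\Delta$, it suffices to treat the enlarged sets.

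The first vertex $i$ of $A$ has no parent in $\overline A$. So $A\setminus i$ is closed, and $i\cup\mathrm{Bl}_A(i)$ is the scope of one block. This scope misses $X$ or $Y$; say it misses $Y$. Equation (1) and consistency give $u(i\mid A\setminus i)=u(i\mid XZ\setminus i)$. Hence
$$\Delta(X\cup i,\,Y\mid Z\setminus i)=\Delta(X\setminus i,\,Y\mid Z\setminus i).$$
No edge of $M_A$ joins $X\cup i$ to $Y$, so the right side vanishes by Lemma 1 and induction. If $i\in X$, we are done. If $i\in Z$, consistency gives $\Delta(i,Y\mid Z\setminus i)=0$. Subtracting this from the left side yields $\Delta(X,Y\mid Z)=0$. This completes the proof of Theorem 1. ∎

## C Proof of completeness

**Part 1.** Soundness is contained in Theorem 1. If $X\perp_vY\mid Z$ fails, some block $b$ of $XYZ$ has a scope meeting both $X$ and $Y$. It is not a block of $XZ$, $YZ$, or $Z$. So the Markov set function $\mathbf 1_b$ has $\Delta(X,Y\mid Z)=1$.

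The unfaithful Markov utility functions therefore lie in finitely many proper subspaces. These cannot cover a real vector space, and they have measure zero when the dimension is finite.

**Part 2.** Give each omitted variable two states. Let $\theta$ range over families of strictly positive conditional probability tables $\theta_k(x_k\mid x_{\mathrm{Ch}(k)})$, for $k\in V$. These form an open set $\Theta$ in the affine space of tables whose rows sum to one. Polynomials below are functions on that affine space.

Let $Q_\theta=\prod_k\theta_k$. Its marginal on $\overline S$ is $\prod_{k\in\overline S}\theta_k$. A variable in $\overline S\setminus S$ occurs only in the factors of its own block. This gives the c-component factorization
$$Q_\theta(x_S)=\prod_{b\in\mathcal B(S)}q_{b,x}(\theta),\qquad q_{b,x}(\theta)=\sum_{x_{D\setminus H}}\ \prod_{k\in D}\theta_k(x_k\mid x_{\mathrm{Ch}(k)}),$$
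where $q_{b,x}$ is indexed by $b=(D,H)$ and a realization $x$ of $\sigma(b)$.

For a direction $\eta$ in the affine space, put $d_S^{\theta,\eta}(x_S)=\partial_\eta\log Q_\theta(x_S)$. Fisher's identity for scores reads
$$\mathbb E_{Q_\theta}\bigl[d^{\theta,\eta}_O\mid x_S\bigr]=\frac{\sum_{x_{O\setminus S}}\partial_\eta Q_\theta(x_O)}{Q_\theta(x_S)}=d^{\theta,\eta}_S(x_S).$$
So $d^{\theta,\eta}$ is a desirability. It has the form (2), with $\phi_b(x)=\partial_\eta q_{b,x}/q_{b,x}$.

**Lemma 6.** *The polynomials $q_{b,x}$ are nonconstant, irreducible, and pairwise non-proportional.*

*Proof.* Write $q=q_{b,x}$, where $b=(D,H)\in\mathcal B(S)$. It involves only the tables $\theta_k$ with $k\in D$, and has degree at most one in each.

Fix $a\in D$. By Lemma 2 there is a directed path $a_0\to\dots\to a_m=a$ in $G_S$ with $a_0\in H$. Choose states $y_{a_l}$ with $y_{a_0}=x_{a_0}$, and specialize the tables other than $\theta_a$ as follows.

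- For $l<m$, let $\theta_{a_l}(y_{a_l}\mid\cdot)$ equal $1$ when $a_{l+1}$ is in state $y_{a_{l+1}}$, and $0$ otherwise.
- For $k\in D$ off the path, let all rows of $\theta_k$ equal one distribution $p_k$, with $p_k(x_k)=1$ if $k\in H$.

By acyclicity, no child of $a$ lies on the path. The specialization is therefore
$$q=\sum_z\theta_a\bigl(y_a\mid z,\,x_{\mathrm{Ch}(a)\cap S}\bigr)\prod_{c\in\mathrm{Ch}(a)\setminus S}p_c(z_c),\tag{5}$$
where $z$ ranges over the realizations of $\mathrm{Ch}(a)\setminus S$. In particular, $q$ depends on $\theta_a$.

Suppose $q=q_1q_2$. Degrees add, so each table $\theta_k$ with $k\in D$ occurs in exactly one factor. Let $a\to c$ be an arrow of $G_S$ inside $D$. In (5), take $\theta_a(y_a\mid\cdot)=\mathbf 1[z_c=s]$, let $p_c$ be the point mass at $s'$, and fix the other tables. Then $q=\mathbf 1[s=s']$, which is not a function of $s$ times a function of $s'$. So $\theta_a$ and $\theta_c$ occur in the same factor. Since $D$ is connected, the other factor is constant.

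Finally, we recover $(b,x)$ from any nonzero multiple of $q$. The tables on which it depends determine $D$. If all rows of every $\theta_k$ are the point mass at $y_k$, then $q=\mathbf 1[y_H=x_H]$, which determines $H$ and $x_H$. Each remaining $t\in\sigma(b)$ is a child of some $a\in D$. The polynomial depends on some row of $\theta_a$, and only on rows in which $t$ has state $x_t$. This determines $x_t$. ∎

Let $\lambda$ be a linear functional on the Markov utility functions that vanishes on every $d^{\theta,\eta}$. By (2), it can be written as $\sum_{b,x}\lambda_{b,x}\phi_b(x)$. Hence
$$\sum_{b,x}\lambda_{b,x}\frac{\partial_\eta q_{b,x}}{q_{b,x}}=0$$
on $\Theta$, for every $\eta$. Clearing denominators gives a polynomial identity. By Lemma 6 and unique factorization, $q_{b,x}$ divides $\lambda_{b,x}\partial_\eta q_{b,x}$. The latter has smaller degree, so it is zero. Since $q_{b,x}$ is nonconstant and $\eta$ is arbitrary, $\lambda_{b,x}=0$. Thus the $d^{\theta,\eta}$ span the Markov utility functions.

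For a triple that is not $v$-separated, evaluating $\Delta$ at a fixed realization is a nonzero functional by part 1. Its value on $d^{\theta,\eta}$ is therefore a nonzero rational function of $(\theta,\eta)$. Outside the finitely many resulting zero sets, $d^{\theta,\eta}$ is faithful. These parameters are dense, so the faithful desirabilities already span.

**Part 3.** Let $S=XYZ$, and take a block $(D,H)$ of $S$ whose scope contains some $i\in X$ and $j\in Y$. By Lemma 2, $D$ is spanned by a directed forest in $G_S$ rooted at $H$. Extend this forest to a spanning tree of $D$ using arrows of $G_S$. For each of $i,j$ that lies outside $D$, add one arrow of $G$ from $D$ to it.

Let $G'$ be the graph on $V$ with just these arrows. It is acyclic. In $G'$, the pair $(D,H)$ is still a block of $S$ whose scope contains $i$ and $j$. So $Z$ does not $v$-separate $X$ from $Y$ in $G'$.

Part 2 supplies a desirability faithful to $G'$. It is conditionally consistent and violates $X\perp_uY\mid Z$. It is Markov for $G$, because deleting arrows preserves $v$-separations. ∎

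## D Proofs of the elicitation and extension theorems

**Proof of Theorem 3.** Consider families $f_{T,x_T}\in\mathcal L_T$, indexed by $T\subseteq O$ and by the realizations $x_T$ that differ from $r$ in every coordinate. A Markov utility function gives such a family through $f_{T,x_T}(S)=u^T_S(x_T)$. Conversely, any such family defines a Markov utility function by
$$u_S(x_S)=\sum_{T\subseteq\{i\in S:\,x_i\ne r_i\}}f_{T,x_T}(S).\tag{6}$$
By Möbius inversion, these constructions are mutually inverse.

By Lemma 5, a family is freely and uniquely specified by the numbers $f_{T,x_T}(S)$ with $(S,T)$ basic. If $(S,T)$ is basic, so is $(S,T')$ for every $T'\subseteq T$. For each $S$, equation (6) is therefore a unitriangular change of coordinates between these numbers and the basic assessments. ∎

**Proof of Theorem 4.** *Part 1.* By Lemma 1, $S$ is inseparable exactly when $M_S$ is complete. The first vertex of $S$ in a topological order has no parent in $\overline S$, so it lies in only one scope. Thus $S$ is inseparable exactly when one of its blocks has scope $S$, and that block is then unique.

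By Lemma 2, every block is a block of its own scope. Hence $b\mapsto\sigma(b)$ is a bijection from the blocks of subsets of $O$ onto the inseparable sets. For $S=\sigma(b)$, equation (2) expresses $u_S$ as $\phi_b$ plus terms with strictly smaller scopes. By induction on $|S|$, arbitrary tables on the inseparable sets correspond bijectively to families $(\phi_b)$. Theorem 1 now gives the claim.

*Part 2.* Every Markov utility function satisfies the chosen list. Conversely, suppose $u$ satisfies it. Let $u'$ be the Markov utility function that agrees with $u$ on the inseparable sets. For a separable $S$, both functions satisfy the chosen equation $u_S=u_{XZ}+u_{YZ}-u_Z$, whose right side involves only smaller sets. By induction, $u=u'$.

This recursion also shows that constant tables on the inseparable sets yield constant tables everywhere. The Markov set functions therefore have codimension equal to the number of separable sets. Each independence statement imposes one linear equation on set functions, so no shorter list can define them.

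*Part 3.* Blocks are defined from $G$ alone and do not depend on $O$. Keep the terms $\phi_b$ of $u$, and set $\phi_b=0$ for every block that is not a block of a subset of $O$. Equation (2) then defines a utility function on all subsets of $V$. It extends $u$, and it is Markov by Theorem 1. ∎
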